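# Exact Algorithms and Sharp Thresholds for Hard Graph Problems using Edge Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the edge prediction model of Aamand, Chen, Gollapudi, Silwal and Wu (ICML 2025), every edge reports a noisy label for each endpoint, correct with probability $1/2+\varepsilon$. The model was introduced to improve approximation ratios. We show that it can make NP-hard problems exactly solvable. At 95% accuracy, optimal solutions to weighted MaxCut, Vertex Cover and Maximum Independent Set can be found in polynomial time on every graph.

For small $\varepsilon$, the complexity of computing the optimal value has a sharp threshold in the minimum degree. The threshold is $(1+o(1))\ln(1/\varepsilon)/\varepsilon^2$ for weighted MaxCut, and half of that for Vertex Cover and Maximum Independent Set. Above it, a polynomial-size linear program is exact with high probability. Below it, no polynomial-time algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, Set Cover has no constant-factor approximation at any fixed accuracy below 100%, contrary to a theorem of Aamand et al.

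## 1 Introduction

A learning-augmented algorithm receives a worst-case input together with unreliable information about its solution. For NP-hard problems, the basic question is how much of the hardness this information removes. Cohen-Addad et al. (2024) and Ghoshal et al. (2025) studied the question with one noisy bit per vertex. Our starting point is the model of Aamand et al. (2025), in which a vertex receives one bit from each incident edge.

**Definition 1.1 (Edge Prediction Model).** Fix an instance on a graph $G=(V,E)$ and an optimal solution $x^*\in\{\pm1\}^V$. For each edge $e$ and each endpoint $v$ of $e$, the algorithm receives a bit $b_v(e)$. The bit equals $x^*_v$ with probability $p=1/2+\varepsilon$, called the *accuracy*, and equals $-x^*_v$ with probability $q=1/2-\varepsilon$. All bits are independent. Guarantees must hold for every instance and every choice of $x^*$.

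Aamand et al. call a vertex heavy if its degree exceeds $\Theta(\log(1/\varepsilon)/\varepsilon^2)$. Their framework takes majority votes at heavy vertices and runs a classical approximation algorithm on the rest. At constant degree, the votes are wrong at a linear number of vertices, and their guarantees are approximate. This leaves three directions open.

> *Can predictions of constant accuracy make NP-hard graph problems exactly solvable on every graph?*

> *Is the degree $\log(1/\varepsilon)/\varepsilon^2$ an artifact of the analysis, or does the complexity change there?*

> *Do predictions have the same power when the constraints are hyperedges, as in Set Cover?*

| Problem | Ratio in Aamand et al. | Accuracy sufficient on all graphs (optimal value / optimal solution) | Sharp degree threshold for the optimal value |
|---|---|---|---|
| Vertex Cover | $2-\Omega\big(\frac{\log\log 1/\varepsilon}{\log 1/\varepsilon}\big)$ | 81% / 95% | $\frac{\ln(1/\varepsilon)}{2\varepsilon^2}$ |
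| Independent Set | $\Omega\big(\frac{\varepsilon^2}{\log\log 1/\varepsilon}\big)$ | 81% / 95% | $\frac{\ln(1/\varepsilon)}{2\varepsilon^2}$ |
| Weighted MaxCut | $\alpha_{GW}+\tilde\Omega(\varepsilon^2)$ | 90% / 95% | $\frac{\ln(1/\varepsilon)}{\varepsilon^2}$ |

*Table 1: The last two columns are our results. The thresholds are asymptotic as $\varepsilon\to0$.*

### Our Contributions

**Direction 1.** The answer is yes for every *pairwise problem*, meaning every problem whose objective is a sum of Boolean vertex terms and edge terms. This class contains weighted MaxCut, Vertex Cover (VC), Maximum Independent Set (MIS) and Max-2SAT.

**Theorem 1.2.** *If $p\ge0.95$, a polynomial-time algorithm finds an optimal solution of any pairwise problem, on any $n$-vertex graph, with probability at least $1-1/n$. The optimal value can be computed with the same guarantee if $p\ge0.90$, and for weighted VC and MIS if $p\ge0.81$.*

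**Direction 2.** The complexity does change at this degree, and we determine the leading constant. Let $D(\varepsilon)=\ln(1/\varepsilon)/\varepsilon^2$.

**Theorem 1.3.** *Let $c=1$ for weighted MaxCut, and let $c=1/2$ for VC and MIS, weighted or unweighted. For every $\delta\in(0,1)$ and every sufficiently small fixed $\varepsilon>0$, the following hold.*

* *(a) On graphs of minimum degree at least $(1+\delta)cD(\varepsilon)$, a polynomial-time algorithm computes the optimal value with probability at least $1-1/n$. It also returns the optimal solution if that solution is unique.*
* *(b) On graphs of minimum degree at least $(1-\delta)cD(\varepsilon)$, no polynomial-time algorithm computes the optimal value with probability $2/3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
* *(c) On graphs of minimum degree at least $(1+\delta)\frac98D(\varepsilon)$, a polynomial-time algorithm finds an optimal solution with probability at least $1-1/n$, whether or not it is unique.*

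In particular, for small $\varepsilon$, a graph whose vertices are all heavy in the sense of the VC or MIS algorithm of Aamand et al. can be solved exactly.

**Direction 3.** Aamand et al. state an $O(\log(1/\varepsilon))$-approximation for Set Cover. We show that no constant factor is achievable for any fixed $\varepsilon<1/2$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and we give a corrected upper bound (Theorem 8.1).

**Framework.** Neither exact algorithm assumes that any individual vote is right. Both rest on three observations.

1. The excess cost of a solution is a sum over the connected components on which it differs from $x^*$.
2. Above the threshold, the predictions rule out every such component of total degree more than $O(\log n)$.
3. Every graph has only polynomially many connected sets of total degree $O(\log n)$.

For the lower bounds, a reduction must supply predictions for a solution it does not know. We build instances with many optimal solutions, so that predictions for a random one can be simulated.

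**Limitations.** The sharp thresholds concern the optimal value. For finding a solution in the presence of ties, parts (b) and (c) leave a factor of $9/8$ for MaxCut and $9/4$ for VC and MIS. We do not claim that the percentages in Theorem 1.2 are optimal. The exponents in the running times depend on $\varepsilon$ and $\delta$.

**Organization.** Section 2 gives definitions and a counting lemma, and Section 3 discusses earlier work. Sections 4 and 5 present the algorithms. Sections 6 and 7 prove the lower bounds, and Section 8 treats Set Cover. The appendices contain two probability facts and the proofs deferred from Section 6.

## 2 Preliminaries

The graph $G$ is simple, has $n\ge2$ vertices, and has minimum degree at least $d\ge1$. Isolated vertices can be optimized separately, so $d=1$ covers all graphs. We take $\varepsilon\in(0,1/2)$ to be a known rational constant. For $K\subseteq V$, let $\mathrm{vol}(K)=\sum_{v\in K}\deg(v)$, let $\partial K$ be the set of neighbors of $K$ outside $K$, and let $x\oplus K$ be $x$ with its signs on $K$ flipped.

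* **Pairwise problem.** Minimize $f(x)=\sum_v f_v(x_v)+\sum_{uv\in E}f_{uv}(x_u,x_v)$ over $x\in\{\pm1\}^V$. All terms are integer tables written in binary.
* **MaxCut.** Given positive integer edge weights, maximize the weight of the edges $uv$ with $x_u\neq x_v$.
* **MIS and VC.** Given positive integer vertex weights, maximize the weight of an independent set $\{v:x_v=1\}$. A large penalty on violated edges makes this a pairwise problem with the same optimal solutions. Negating the solution and the predictions turns VC into MIS, so we only treat MIS.
* **Set Cover.** Cover a universe with as few of $n$ given sets as possible. Each set receives one prediction bit from each of its elements.

With $\varphi=(\sqrt5-1)/2$, define
$$\beta=2\sqrt{pq},\qquad \gamma=p^{2/3}q^{1/3}+p^{1/3}q^{2/3},$$
$$\theta_d=\max\{\varphi,(ed)^{-1/d}\},\qquad \theta'_d=\max\{1/2,(2ed)^{-1/d}\}.$$

**Exploration trees.** A *root* is a set $R$ consisting of one vertex or of the two endpoints of an edge. Its tree has nodes $t=(K,Z)$ and starts at $(R,\varnothing)$. If $Z=\partial K$, then $t$ is a *closed leaf*. Otherwise $t$ *examines* the first vertex $w\in\partial K\setminus Z$ in a fixed order. Its children are $(K\cup\{w\},Z)$, which includes $w$, and $(K,Z\cup\{w\})$. Closed leaves correspond bijectively to connected sets $K\supseteq R$.

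Given $a\in(0,1]$, the *random descent* includes each examined vertex with probability $a/(1+a)$. Let $\omega(t)$ be the probability that it visits $t$.

**Lemma 2.1 (Counting).** *Every node $t=(K,Z)$ has depth at most $\mathrm{vol}(K)$. For one choice of $a$, all nodes satisfy $\omega(t)\ge\frac12\theta_d^{\mathrm{vol}(K)}$. For another choice, all nodes satisfy $\omega(t)\ge\frac12 2^{|K|}(\theta'_d)^{\mathrm{vol}(K)}$.*

*Proof.* Since $K$ is connected and $Z\subseteq\partial K$, we have $\mathrm{vol}(K)\ge2(|K|-1)+|Z|$. The depth is at most $|K|+|Z|-1\le\mathrm{vol}(K)-|K|+1$. Hence
$$\omega(t)=a^{|K|-|R|}(1+a)^{-\mathrm{depth}(t)}\ge\frac12\prod_{v\in K}a(1+a)^{1-\deg(v)}.$$
A vertex of degree $g\ge d$ contributes $\varphi^g$ if $a=\varphi$, and $2\cdot2^{-g}$ if $a=1$. If $a=1/d$, it contributes at least $e^{-g/d}/d$, which is at least $j(jed)^{-g/d}$ for both $j=1$ and $j=2$. ∎

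The *$L$-truncated* tree stops at each node with $\mathrm{vol}(K)\ge L$. We call such a node a *long leaf*. By Lemma 2.1, the truncated tree has depth at most $L$.

## 3 Related Work

**Vertex Cover and Independent Set.** Antoniadis et al. (2024) give approximation ratios that depend on the error of a predicted solution. Braverman et al. (2024) approximate MIS using noisy vertex labels. The guarantees of Aamand et al. (2025) appear in Table 1.

**MaxCut.** Cohen-Addad et al. (2024) beat the Goemans–Williamson ratio using vertex predictions. Ghoshal et al. (2025) obtain near-optimal cuts at large average degree. They also prove hardness of approximation with advice for Max 3-Lin, assuming ETH and linear-size PCPs.

**Exact algorithms.** Belova et al. (2026) use noisy predictions to lower the base of exponential running times. Gál et al. (1999) and Kumar and Sivakumar (1999) recover witnesses from partial information, for specially constructed instances or verifiers. Soltanalian (2026) studies exact solvability of random planted instances. Our instances are arbitrary.

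**Techniques.** Bounding connected clusters that contain many errors is a Peierls-type argument, used for quantum codes by Kovalev and Pryadko (2013) and Fawzi et al. (2018). Our linear program is a local form of the Sherali–Adams (1990) relaxation. The MIS threshold has the same form as the Bhattacharyya threshold for planted matchings (Ding et al., 2023), which suggested the alternating paths in Section 7.

Appendix B uses known cryptographic ideas: private circuits (Ishai et al., 2003), tolerance of constant-rate random probing (Ajtai, 2011), and recursive composition (Ananth et al., 2018). The passage from noise to probing follows Duc et al. (2014). The new part of our lower bounds is the pair of gadgets that carry hardness up to the algorithmic thresholds.

## 4 Computing the Optimal Value

**Theorem 4.1.** *If $\beta<\theta_d$, Algorithm 1 runs in polynomial time and, with probability at least $1-1/n$, returns the optimal value of any pairwise problem. It also recovers $x^*$ if $x^*$ is the unique optimum. For weighted MIS, the condition $\beta^2<\theta_d$ suffices.*

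**Algorithm.** Choose $a$ as in the first bound of Lemma 2.1. A *pattern* at a node $t=(K,Z)$ is an assignment $\sigma\in\{\pm1\}^{K\cup Z}$. There are two versions of the algorithm.

* *General version.* Every pattern is admissible. Set $\omega_\sigma(t)=\omega(t)$ and $\psi=\theta_d^2$.
* *MIS version.* A pattern is admissible if its $+1$ vertices are independent. The objective $f$ is minus the selected weight and has no edge terms. Set $\psi=\theta_d$. Call a step examining $w$ *forced for $\sigma$* if $w$ has a neighbor $u$ in the current set $K$ with $\sigma_u=-1$. Modify the random descent so that, at a forced step, it includes $w$ exactly when $\sigma_w=1$. Let $\omega_\sigma(t)$ be the probability that this descent visits $t$. It depends only on the pattern at $t$.

Let $b_K$ be the $\mathrm{vol}(K)$ bits received by the vertices of $K$. Let $\Pr[b_K\mid\sigma]$ be their probability if the true labels were $\sigma$. An admissible pattern at a long leaf $t$ is *plausible* if
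$$\Pr[b_K\mid\sigma]\ge n^{-3}\,2^{-\mathrm{vol}(K)}\,\omega_\sigma(t).\tag{1}$$

> **Algorithm 1: Optimal Value**
> 1. Let $L$ be the least integer with $(\psi/\beta^2)^L>4n^6$. Build the $L$-truncated tree of every root.
> 2. For each node $t$, introduce a distribution $\mu_t$ on its admissible patterns. At long leaves, allow only plausible patterns.
> 3. Require any two of these distributions to have the same marginal on their common vertices.
> 4. Minimize $\sum_v\mathbb E_{\mu_v}f_v+\sum_{uv\in E}\mathbb E_{\mu_{uv}}f_{uv}$, where $\mu_v$ and $\mu_{uv}$ are the distributions at the roots. Return the minimum and the distributions $\mu_v$.

There are at most $n^22^{L+1}$ nodes, each with at most $2^{L+2}$ patterns. Since $L=O(\log n)$, this is a linear program of polynomial size.

**Analysis.** Say that a pattern *follows* $t=(K,Z)$ if it equals $-x^*$ on $K$ and $x^*$ on $Z$. The theorem rests on two lemmas.

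**Lemma 4.2 (The Optimum Is Plausible).** *With probability at least $1-1/n$, the restriction of $x^*$ is plausible at every long leaf.*

**Lemma 4.3 (No Long Disagreement).** *If $x^*$ is plausible at a long leaf $t$, then no plausible pattern follows $t$.*

*Proof of Theorem 4.1.* Assume the event of Lemma 4.2. The point masses at $x^*$ are feasible, so the program has value at most $f(x^*)$.

Take any feasible solution, and let $m(t)$ be the $\mu_t$-probability of the pattern that follows $t$. By consistency of the marginals, $m(t)$ at an internal node is the sum of $m$ over its two children. By Lemma 4.3, $m$ vanishes at long leaves. At a closed leaf $(C,\partial C)$ with $\mathrm{vol}(C)<L$, consistency shows that $m$ takes a value $m_C\ge0$ that does not depend on the root. Thus every root $R$ satisfies
$$m(R,\varnothing)=\sum_{C\supseteq R}m_C,$$
where $C$ ranges over connected sets of volume less than $L$.

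Since $f$ is pairwise, there are coefficients $c_R$, indexed by roots, such that $f(x^*\oplus S)=f(x^*)+\sum_{R\subseteq S}c_R$ for all $S$. Expanding each term of the objective in this way shows that the objective equals
$$f(x^*)+\sum_Rc_R\,m(R,\varnothing)=f(x^*)+\sum_Cm_C\big(f(x^*\oplus C)-f(x^*)\big).$$

Each summand on the right is nonnegative because $x^*$ is optimal. In the MIS version this needs $x^*\oplus C$ to be independent whenever $m_C>0$, which holds because its restriction to $C\cup\partial C$ is admissible. So the program has value $f(x^*)$.

If the optimum is unique, an optimal solution of the program has $m_C=0$ for all $C$. Each $\mu_v$ is then the point mass at $x_v^*$. ∎

*Proof of Lemma 4.2.* The string $b_K$ has $2^{\mathrm{vol}(K)}$ possible values. Those that violate (1) for $x^*$ therefore have total probability at most $n^{-3}\omega_{x^*}(t)$. The numbers $\omega_{x^*}(t)$ are visiting probabilities of one random descent, so they sum to at most $1$ over the long leaves of a tree. There are at most $n^2$ trees. ∎

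*Proof of Lemma 4.3.* Let an admissible $\sigma$ follow $t$. We first show that
$$\omega_\sigma(t)\,\omega_{x^*}(t)\ge\tfrac14\psi^{\mathrm{vol}(K)}.\tag{2}$$
In the general version this is Lemma 2.1.

In the MIS version, consider a step on the path to $t$ that examines $w$. The vertex $w$ has a neighbor in the current set $K$, where $\sigma$ and $x^*$ have opposite signs. So the step is forced for at least one of them.

Suppose it is forced for one of the two, say $\tau$, by a neighbor $u$ with $\tau_u=-1$. The other assignment selects $u$, and so does not select $w$. The two assignments then differ at $w$ exactly when $\tau_w=1$. Hence the path to $t$ obeys every forced step, and each coin probability appears in at most one factor on the left of (2). That product is at least $\omega(t)$, and (2) follows from Lemma 2.1.

Every bit of $b_K$ agrees with exactly one of $\sigma$ and $x^*$. Therefore
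$$\Pr[b_K\mid\sigma]\Pr[b_K\mid x^*]=(pq)^{\mathrm{vol}(K)}=(\beta^2/4)^{\mathrm{vol}(K)}.$$
If both were plausible, (1) and (2) would give $(\psi/\beta^2)^{\mathrm{vol}(K)}\le4n^6$. This contradicts $\mathrm{vol}(K)\ge L$. ∎

## 5 Finding an Optimal Solution

When there are ties, the linear program may return a fractional solution. Our second algorithm keeps an integral solution throughout.

**Theorem 5.1.** *If $\gamma<\theta'_d$, Algorithm 2 runs in polynomial time and returns an optimal solution of any pairwise problem with probability at least $1-1/n$.*

**Algorithm.** Let $\ell_v=\sum_{e\ni v}b_v(e)$. For positive multipliers $\lambda_v$, define
$$F_\lambda(x)=f(x)-\sum_v\lambda_v\ell_vx_v.$$
For large multipliers, the minimizer follows the majority votes. For small multipliers, it minimizes $f$. We lower the multipliers one at a time while maintaining a global minimizer.

> **Algorithm 2: Optimal Solution**
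> 1. Let $L$ be the least integer with $(\theta'_d/\gamma)^L\ge2n^2$. Set every $\lambda_v$ to $1+2\sum_v\|f_v\|_\infty+2\sum_{uv}\|f_{uv}\|_\infty$.
> 2. Set $x_v=\mathrm{sign}(\ell_v)$ wherever $\ell_v\ne0$. Minimize $f$ by enumeration on each connected component of the remaining vertices. Abort if a component has volume at least $L$.
> 3. While $\max_v\lambda_v>1/(2n^2)$:
>    * Choose $v$ with the largest multiplier, and divide $\lambda_v$ by $1+n^{-2}$.
>    * Replace $x$ by a minimizer of $F_\lambda$ among $x$ and all $x\oplus C$, where $C\ni v$ is connected and $\mathrm{vol}(C)<L$.
> 4. Return $x$.

The number of iterations is polynomial in the input length. Each tries at most $2^L=n^{O(1)}$ sets, which are closed leaves of a truncated tree.

**Analysis.** Put $s_v=x_v^*\ell_v$ and $s(K)=\sum_{v\in K}s_v$. Any pairwise function $F$ satisfies
$$F(x\oplus A\oplus B)-F(x\oplus A)=F(x\oplus B)-F(x)\tag{3}$$
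when $A$ and $B$ are disjoint and no edge joins them.

**Lemma 5.2 (Large Sets Vote Correctly).** *With probability at least $1-1/n$, every connected $U$ with $\mathrm{vol}(U)\ge L$ satisfies $\sum_{v\in U}\min\{s_v,2s_v\}>0$.*

**Lemma 5.3 (Minimizers Stay Close).** *Assume the event of Lemma 5.2. Let $x$ and $x'$ minimize $F_\lambda$ and $F_{\lambda'}$, where $\lambda$ and $\lambda'$ occur in Algorithm 2. Then every component of $\{v:x_v\ne x'_v\}$ has volume less than $L$.*

*Proof of Theorem 5.1.* Assume the event of Lemma 5.2. Tied vertices have $s_v=0$, so Step 2 does not abort. The initial multipliers exceed $\max f-\min f$, so Step 2 finds a global minimizer of $F_\lambda$.

Suppose that $x$ minimizes $F=F_\lambda$ and that lowering $\lambda_v$ produces $F'$. Let $x'=x\oplus S$ minimize $F'$. If $v\notin S$, then $F'(x')-F'(x)=F(x')-F(x)\ge0$, so $x$ is still a minimizer. Otherwise let $C$ be the component of $S$ containing $v$. Using (3) and $v\notin S\setminus C$, we get
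$$F'(x')-F'(x\oplus C)=F(x\oplus(S\setminus C))-F(x)\ge0.$$
So $x\oplus C$ minimizes $F'$, and by Lemma 5.3 the algorithm tries it. By induction, $x$ is always a global minimizer.

Since $\sum_v|\ell_v|<n^2$, at termination $|F_\lambda-f|<1/2$ everywhere. Thus $f(x)<f(x^*)+1$, and $x$ is optimal by integrality. ∎

*Proof of Lemma 5.2.* If $U$ violates the inequality, then $\sum_{v\in U}j_vs_v\le0$ for some $j\in\{1,2\}^U$. Let $\xi$ equal $1$ with probability $p$ and $-1$ otherwise. Then
$$\mathbb E\,(q/p)^{\xi/3}=\mathbb E\,(q/p)^{2\xi/3}=\gamma.$$
By Markov's inequality, each fixed $j$ has probability at most $\gamma^{\mathrm{vol}(U)}$. Summing the second bound of Lemma 2.1 over closed leaves gives $\sum_{U\ni v}2^{|U|}(\theta'_d)^{\mathrm{vol}(U)}\le2$ for each $v$. The failure probability is therefore at most $2n(\gamma/\theta'_d)^L\le1/n$. ∎

*Proof of Lemma 5.3.* Write $x=x^*\oplus A$ and $x'=x^*\oplus A'$. For a component $K$ of $A$, (3) gives
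$$0\ge F_\lambda(x)-F_\lambda(x\oplus K)=f(x^*\oplus K)-f(x^*)+2\sum_{v\in K}\lambda_vs_v\ge2\sum_{v\in K}\lambda_vs_v.$$
The multipliers always lie within a factor $1+n^{-2}$ of each other, and $\sum_v|s_v|<n^2$. Hence $s(K)<1$, and so $s(K)\le0$. The same holds for the components of $A'$.

Each component $U$ of $A\cup A'$ now satisfies
$$\sum_{v\in U}\min\{s_v,2s_v\}\le s(U\cap A)+s(U\cap A')\le0.$$
Thus $\mathrm{vol}(U)<L$. The claim follows because $x$ and $x'$ agree outside $A\cup A'$. ∎

*Proof of Theorem 1.2 and Theorem 1.3(a), (c).* Both $\beta$ and $\gamma$ decrease in $p$. At $p=0.95$ we have $\gamma<0.49$. At $p=0.90$ we have $\beta=0.6<\varphi$. At $p=0.81$ we have $\beta^2=0.6156<\varphi$. Theorems 4.1 and 5.1 with $d=1$ give Theorem 1.2.

As $\varepsilon\to0$, we have $\ln(1/\beta)=(2+o(1))\varepsilon^2$ and $\ln(1/\gamma)=(16/9+o(1))\varepsilon^2$. For $d=\lceil c'D(\varepsilon)\rceil$ with $c'$ fixed, $\ln d=(2+o(1))\ln(1/\varepsilon)$. So the conditions
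$$ed\beta^d<1,\qquad ed\beta^{2d}<1,\qquad 2ed\gamma^d<1$$
hold for small $\varepsilon$ when $c'>1$, $c'>1/2$ and $c'>9/8$, respectively. ∎

## 6 Hardness of Maximum Cut

This section proves Theorem 1.3(b) for MaxCut. Here and in Section 7, $d=\lceil(1-\delta)cD(\varepsilon)\rceil$. Asymptotic notation refers to $\varepsilon\to0$ with $\delta$ fixed, uniformly over instances.

For $y\in\{0,1\}^{V(H)}$, an *$\eta$-probe* of $y$ reveals each coordinate independently with probability $\eta$. A random object that depends on $y$ is *$\eta$-simulable* if it can be sampled, not necessarily efficiently, from an $\eta$-probe alone. We identify independent sets with their indicator vectors. The next two lemmas are proved in Appendix B.

**Lemma 6.1 (Hidden Independent Sets).** *There are an absolute constant $\eta_0>0$ and a polynomial-time algorithm with the following properties. Given a Boolean circuit, it constructs a graph $H$ of maximum degree at most $15$, partitioned into $k$ cliques, and samples an independent set $y^0$ of $H$.*

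1. *The independence number $\alpha(H)$ is $k$ if the circuit is satisfiable, and $k-1$ otherwise.*
2. *There is a random maximum independent set $y^*$ such that $\eta_0$-probes of $y^0$ and $y^*$ are within total variation distance $1/10$.*

**Lemma 6.2 (Erasures).** *There is $\rho=\varepsilon^{2c(1-\delta)+o(1)}$ such that the predictions at a vertex of degree $d$ can be sampled from a copy of its label that is erased with probability $\rho$.*

Both reductions map $H$ and an independent set $y$, in randomized polynomial time, to an instance of minimum degree at least $d$, a solution $x(y)$, and predictions for $x(y)$. We establish two properties.

* **(R1)** If $y$ is maximum, then $x(y)$ is optimal, and its value is $\alpha(H)$ plus a quantity efficiently computable from $H$.
* **(R2)** The instance and the predictions are jointly $\eta_0$-simulable.

These properties imply Theorem 1.3(b). By (R1), an algorithm with success probability $2/3$ determines $\alpha(H)$ when the map is applied to $y^*$. By (R2) and Lemma 6.1, it does so with probability at least $2/3-1/10>1/2$ when the map is applied to $y^0$. We can sample $y^0$, so repetition decides circuit satisfiability in BPP.

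**Construction.** Take $c=1$, so that $d\rho=\varepsilon^{-2\delta+o(1)}\to\infty$. Let $h$ be the largest odd integer that is at most $d/17$.

1. Replace each vertex $u$ of $H$ by a *cloud*: a clique on $h$ vertices with edges of weight $32$.
2. For each edge $uv$ of $H$, join the two clouds completely with edges of weight $1$.
3. Add anchor sets $W^+$ and $W^-$, each of size $d$. A vertex in the cloud of $u$ still needs $g\ge2$ edges to reach degree $d$. Give it $g-1$ edges of weight $2$ to $W^-$, and one edge of weight $2(g-1)+\deg_H(u)-1\ge1$ to $W^+$.
4. Join $W^+$ and $W^-$ completely. Give each of these edges a weight exceeding the total weight from the previous steps.

Cloud vertices have degree exactly $d$, and anchors have degree at least $d$. The solution $x(y)$ is $+1$ on $W^+$ and $-1$ on $W^-$. On the cloud of $u$, it is an independent uniformly random sign vector with sum $2y_u-1$.

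*Proof of (R1).* Every maximum cut separates $W^+$ from $W^-$, so we may fix the anchors as in $x(y)$. Let $z_u$ be the sum of the signs in the cloud of $u$, an odd integer. Up to a computable constant, the cut weight is $-\mathcal E/2$, where
$$\mathcal E=16\sum_uz_u^2+\sum_{uv\in E(H)}(z_u+1)(z_v+1)-\sum_uz_u.$$

Suppose that the largest $|z_u|$ equals $j\ge3$. Moving that $z_u$ by $2$ toward zero lowers the first term by $64(j-1)$. It raises the others by at most $2(15(j+1)+1)=30j+32$, which is smaller. So every minimizer has the form $z=2y-1$ with $y$ Boolean. Then
$$\mathcal E=17|V(H)|+4\sum_{uv\in E(H)}y_uy_v-2\sum_uy_u,$$
and the minimum is attained at the maximum independent sets. ∎

*Proof of (R2).* The graph and the anchor labels do not depend on $y$. By Lemma 6.2, it suffices to simulate the labels of each cloud with a $\rho$-random subset $R$ erased.

Draw a sign vector $x^-$ with sum $-1$ uniformly. Flip a uniformly random negative coordinate $i$ to obtain $x^+$, which is uniform with sum $+1$. Given either vector, $i$ is uniform over $(h+1)/2$ positions. The two vectors look identical once $R\cup\{i\}$ is erased.

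Applying Fact A.2 given $x^-$ and given $x^+$ shows that the views for $y_u=0$ and $y_u=1$ are within distance $\sqrt{2/(h\rho)}=o(1)$. By Fact A.1, each cloud can be simulated independently while consulting $y_u$ with probability at most $\eta_0$. ∎

## 7 Hardness of Maximum Independent Set and Vertex Cover

We now establish (R1) and (R2) for unweighted MIS, which completes the proof of Theorem 1.3. Take $c=1/2$, so that
$$d\rho^2=\varepsilon^{-2\delta+o(1)}.\tag{4}$$
The gadget hides information in alternating paths of a matching. One step of such a path has about $d$ choices and needs two erasures, so (4) makes hidden paths plentiful.

**Construction.** Let $Q$ range over all nonempty cliques of $H$. Each has at most $16$ vertices, and each vertex lies in at most $r=2^{15}$ of them. Write $y(Q)=\sum_{u\in Q}y_u$, and set
$$M=d^{r+2},\qquad \pi=\frac{d}{500rM}.$$
We build a set system with two kinds of sets.

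* Each $u\in V(H)$ has $2M+1$ *switches*. Its $i$th switch is the set of points $\{(u,i,Q):Q\ni u\}$.
* The *left points* of $Q$ are the points $(u,i,Q)$ and $M$ additional *spare* points. The clique $Q$ also has $h_Q=(M+1)|Q|+M-1$ *right points*. A *link* of $Q$ is a pair consisting of one left point and one right point of $Q$.

Given an independent set $y$, sample a family $X$ of disjoint sets as follows. Take $M+y_u$ uniformly random switches of each $u$. This leaves $h_Q+1-y(Q)$ left points of $Q$ uncovered. If $y(Q)=0$, set aside a uniformly random spare point. Link the remaining $h_Q$ left points to the right points by a uniformly random bijection. Then $|X|=N_0+\sum_uy_u$, where $N_0=M|V(H)|+\sum_Qh_Q$.

Let $\mathcal F$ contain all switches, all links of $X$, and every other link independently with probability $\pi$. If some point of $Q$ lies on more than $d/r$ links, say that $Q$ *overflows*, and delete all links of $Q$ outside $X$. Each side of $Q$ has at most $50M$ points. By a Chernoff bound, given any $X$, the overflow probability is at most $100Me^{-\Omega(d)}=o(1)$.

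The intersection graph of $\mathcal F$ has maximum degree at most $d$. Add a complete bipartite graph on sets $W^+$ and $W^-$ of size $d$. Raise the degree of each member of $\mathcal F$ to exactly $d$ using edges to $W^-$, chosen by a fixed rule. This is the instance, and $x(y)$ is the independent set $X\cup W^+$.

**Analysis.** We first verify optimality.

*Proof of (R1).* Consider any disjoint family of switches and links. Suppose it has $M+z_u$ switches of $u$, where $z_u\in\mathbb Z$. It has at most $\min\{h_Q,h_Q+1-z(Q)\}$ links of $Q$. Its size is therefore at most $N_0+\Phi$, where
$$\Phi=\sum_uz_u-\sum_Q\max\{z(Q)-1,0\}.$$

Let $\mathcal P$ be the partition of $H$ into $k$ cliques. Then $\Phi\le\sum_{Q\in\mathcal P}\min\{z(Q),1\}\le k$. If $\Phi=k$, then $z(Q)\ge1$ for $Q\in\mathcal P$, and $z(Q)\le1$ for every other clique. For $u\in Q\in\mathcal P$, this gives $z_u=z(Q)-z(Q\setminus\{u\})\ge0$. Choose a vertex with $z_u\ge1$ from each part. No two chosen vertices are adjacent, so $\alpha(H)=k$.

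Since $\alpha(H)\ge k-1$, we always have $\Phi\le\alpha(H)$. An independent set contains at most $d$ vertices of $W^+\cup W^-$. Hence $x(y)$ is optimal when $y$ is maximum, and its size is $N_0+d+\alpha(H)$. ∎

For (R2), erase each member of $\mathcal F$ independently with probability $\rho$. The *view* consists of $\mathcal F$ and, for each unerased member, whether it lies in $X$. By Lemma 6.2, it suffices to simulate the view.

Give each switch and each left point an independent coin that says "erase" with probability $\rho$. A switch is erased according to its own coin. A link of $X$ is erased according to the coin of its left point, and other links use fresh coins. A switch is *eligible* if its coin and the coins of all its points say "erase". Its *status* is $1$ if it lies in $X$, and $0$ otherwise.

The *pivot* of $u$ is a uniformly random eligible switch of $u$ with status $y_u$, if one exists. The *record* of $u$ lists the index of the pivot, together with the statuses and coins of all other switches of $u$, including the coins of their points.

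**Lemma 7.1 (Switches).** *The laws of the record for $y_u=0$ and $y_u=1$ are within distance $o(1)$. Every record that is possible under both laws has a pivot.*

**Lemma 7.2 (Links).** *Fix records with pivots for all $u\in Q$. Let $P_0$ be the conditional law of the view of the links of $Q$ when $y(Q)=0$. Let $P_u$ be that law when $y_u=1$. Then each $P_u$ is within distance $o(1)$ of $P_0$, uniformly over the records.*

*Proof of (R2).* Fix $\xi=o(1)$ that is at least $16$ times the distances in both lemmas. By Fact A.1, we can sample each record while consulting $y_u$ with probability $\xi$. If $y_u$ is not consulted, the record has a pivot. The records determine the view of the switches, because pivots are erased.

Given $y$ and the records, the links of different cliques are independent. If some $u\in Q$ was consulted, consult $y$ on all of $Q$ and sample its links directly. Otherwise use Lemma 7.2 and Fact A.1, consulting $y$ on $Q$ with probability $\xi$.

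The consulted vertices thus lie in a union of blocks, each a closed neighborhood or a clique. Each block is selected independently with probability $\xi$. A block has at most $16$ vertices, and a vertex lies in at most $r+16$ blocks.

Represent the selection of a block as the conjunction of $16$ independent coins of bias $\xi^{1/16}$, and assign a different one of these coins to each vertex of the block. Reveal a vertex if any coin assigned to it is heads. Vertices are then revealed independently, each with probability at most $(r+16)\xi^{1/16}\le\eta_0$, and every consulted vertex is revealed. The simulator can thin an $\eta_0$-probe to these rates and sample the coins conditionally on the revealed set. ∎

*Proof of Lemma 7.1.* A record without a pivot lists all statuses, so it determines $y_u$. A record with a pivot lists $M$ switches of each status. Let $N^{(j)}$ be the number of listed eligible switches of status $j$, and let $\nu\ge\rho^{r+1}$ be the probability of eligibility. When $y_u=j$, this record has probability
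$$\binom{2M+1}{M}^{-1}\cdot\nu\cdot\Pr[\text{listed coins}]\cdot\frac1{1+N^{(j)}}.$$
The likelihood ratio is therefore $(1+N^{(0)})/(1+N^{(1)})$.

By (4), $\rho\ge1/d$, so $M\nu\ge d$. Under either law, binomial concentration shows that with probability $1-o(1)$ a pivot exists and both counts are $(1+o(1))M\nu$. The ratio is then $1+o(1)$. ∎

*Proof of Lemma 7.2.* We ignore the overflow rule, which changes each law by $o(1)$. Given the matching of $Q$, the set $R$ of links that are present and erased contains each link $e$ independently, with a probability $r_e$ given as follows.

| Link $e$ | $r_e$ |
|---|---|
| outside the matching | $\pi\rho$ |
| in the matching, at a spare point | $\rho$ |
| in the matching, at a point of a pivot | $1$ |
| any other link in the matching | $0$ or $1$, fixed by the records |

*The coupling.* Let $\tau\ge2$ be a constant chosen below. Draw the matching $Y$ for the case $y_u=1$. It covers every spare point and misses the point $l_0$ of $Q$ that belongs to the pivot of $u$. Choose distinct spare points $l_1,\dots,l_\tau$ uniformly, and let $g_i$ be the partner of $l_i$. Define
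$$Y'=\big(Y\setminus\{l_ig_i:1\le i\le\tau\}\big)\cup\{l_{i-1}g_i:1\le i\le\tau\},\qquad S=Y\,\triangle\,Y'.$$
The matching $Y'$ covers $l_0$ and misses $l_\tau$.

The map $(Y,l_1,\dots,l_\tau)\mapsto(Y',l_1,\dots,l_{\tau-1})$ is a bijection onto pairs consisting of a matching for the case $y(Q)=0$ and a sequence of $\tau-1$ distinct covered spare points. So $Y'$ has the correct law for that case, and given $Y'$ this sequence is uniform.

The two matchings agree outside $S$. If all links of $S$ are made present and erased, their views have the same law. It remains to show that replacing $R$ by $R\cup S$ changes each law by $o(1)$. We apply Fact A.2 twice. Put
$$\kappa=\frac{2\tau^2}{M\pi\rho^2}=O\Big(\frac{\tau^2}{d\rho^2}\Big)=\varepsilon^{2\delta+o(1)}.$$
In both applications, two independent copies of the random sequence share exactly $j$ points with probability at most $(2\tau^2/M)^j$.

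*Given $Y$.* If the sequences share $j$ points, the two copies of $S$ share $j$ links of $Y$. They share at most $j$ other links, since a shared link $l_{i-1}g_i$ forces $l_i$ to be shared. The quantity $\chi$ in Fact A.2 is therefore at most $\sum_{j\ge1}\kappa^j=o(1)$.

*Given $Y'$.* The endpoints $l_0$ and $l_\tau$ are now fixed, and the link $l_0g_1$ has $r_e=1$. If the sequences share $j$ interior points, the copies of $S$ share $j$ further links of $Y'$. A shared link $l_ig_i\notin Y'$ forces both $l_{i-1}$ and $l_i$ to be shared.

If $j<\tau-1$, the $j+2$ shared points form at least two runs in $l_0,\dots,l_\tau$, so there are at most $j$ such links. If $j=\tau-1$, there are at most $j+1$. Hence
$$\chi\le\sum_{j\ge1}\kappa^j+\frac{\kappa^{\tau-1}}{\pi\rho}.$$
We have $1/(\pi\rho)\le\varepsilon^{-O(1)}$, with an absolute constant in the exponent. A sufficiently large $\tau=\tau(\delta)$ makes the bound $o(1)$. ∎

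## 8 Set Cover

**Theorem 8.1.** *Fix any $\varepsilon\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm with edge predictions has a constant expected approximation ratio for Set Cover. A ratio of $1+\ln\ln n+2\ln(1/\varepsilon)$ is achievable with probability at least $1-1/n$.*

*Remark.* Under this assumption, Theorem B.2 of Aamand et al. (2025) is false as stated. The proof of their Lemma B.3 bounds the probability that one fixed non-optimal set is selected. It does not account for the unbounded number of such sets that can contain a given element.

*Proof.* Suppose that an algorithm has expected ratio $A$. Trevisan (2001) proved that Set Cover with sets of size at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$. Fix $\Delta$ so that this factor exceeds $2A$.

Replace each of the $n$ sets of such an instance by $N=\lceil25n^2(p/q)^\Delta\rceil$ copies. Choosing a uniformly random copy of each set in an optimal cover gives an optimal cover of the new instance. Compare its predictions with *null predictions*, generated as if no set were chosen.

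For the copies of one chosen set, the likelihood ratio against the null is an average of $N$ independent variables, each with mean $1$ and at most $(p/q)^\Delta$. Its variance is at most $(p/q)^\Delta/N$. The two prediction vectors are therefore within total variation distance $\frac n2\sqrt{(p/q)^\Delta/N}\le1/10$.

By Markov's inequality, the algorithm run on null predictions returns a $2A$-approximate cover with probability at least $2/5$. Null predictions can be generated without knowing a cover, so repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

For the upper bound, Hoeffding's inequality shows that, with probability at least $1-1/n$, majority voting correctly classifies all sets of size at least $\varepsilon^{-2}\ln n$. Take the large sets that are voted in. Cover the remaining elements greedily using the smaller sets, which loses a factor of at most $1+\ln(\varepsilon^{-2}\ln n)$ (Lovász, 1975). ∎

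## A Probability Facts

**Fact A.1.** *Let $P_1,\dots,P_j$ be within total variation distance $\zeta$ of $P_0$, and let $j\zeta\le\xi\le1$. One can sample from $P_i$ while consulting $i\in\{0,\dots,j\}$ only when an independent coin of bias $\xi$ is heads. Otherwise the sample lies in the support of every $P_i$.*

*Proof.* The pointwise minimum of the distributions has mass at least $1-j\zeta$. Normalize it to a distribution $P$. Then $P_i=(1-\xi)P+\xi P_i'$ for suitable distributions $P_i'$. ∎

**Fact A.2.** *Let $R$ contain each element $e$ of a finite set independently with probability $r_e$. Let $S$ and $S'$ be independent copies of a random set, independent of $R$, that contains only elements with $r_e>0$. Then $R$ and $R\cup S$ are within total variation distance $\frac12\sqrt\chi$, where*
$$\chi=\mathbb E\prod_{e\in S\cap S'}r_e^{-1}-1.$$

*Proof.* The likelihood ratio is $\mathbb E_S\big[\mathbf 1_{S\subseteq R}\prod_{e\in S}r_e^{-1}\big]$. It has mean $1$ and second moment $1+\chi$. Apply Cauchy–Schwarz. ∎

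## B Proofs from Section 6

*Proof of Lemma 6.2.* Let $P_+$ and $P_-$ be the laws of the $d$ bits under the two labels. Put $s=\frac12\ln(p/q)=O(\varepsilon)$, and let $T$ be a sum of $d$ uniform signs. By Jensen's inequality,
$$\sum_b\min\{P_+(b),P_-(b)\}=\beta^d\,\mathbb E\,e^{-s|T|}\ge\beta^de^{-s\sqrt d}=:\rho.$$
This gives $\rho=\varepsilon^{2c(1-\delta)+o(1)}$. Apply Fact A.1 with $\xi=1-\rho$. ∎

*Proof of Lemma 6.1.* We use circuits with free SOURCE gates, AND, XOR, NOT and COPY gates, and one OUT gate. Each wire joins two gates. A gate touches at most three wires and has at most four valid local assignments. An *evaluation* assigns values to all wires consistently. Probing a gate reveals its wires, all of which are determined by at most two of them.

**One level of sharing.** Transform a circuit $C$ into $T(C)$ by replacing each wire with a bundle of five shares whose XOR is its value. Replace each gate by a *core*.

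* A source becomes five sources.
* XOR and COPY act share by share, and NOT negates one share.
* OUT computes the XOR of its shares and feeds a new OUT gate.
* AND becomes the five-share multiplication gadget of Ishai et al. (2003), with new sources as its random bits.

The multiplication gadget is correct for all values of its random bits. Their Theorem 1, with two probes, gives the following property. If the input sharings are independent and uniform, and the random bits are uniform, then the joint law of any two wires of the gadget does not depend on the shared values. This property is immediate for the other cores except OUT.

On each bundle, insert four *refresh boxes* in series. A box adds a uniform even-parity mask generated from new sources. The gate at each end of the bundle owns its own core and the two nearer boxes. Each old gate then owns at most $B$ new gates, for an absolute constant $B\ge2$.

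Every evaluation of $T(C)$ decodes to an evaluation of $C$ with the same output. Conversely, an evaluation of $C$ has a random *lift*, obtained by sharing the source values uniformly and choosing all other new sources uniformly.

**Effect on probes.** Probe the gates of the lift independently, OUT with probability $\eta'$ and all others with probability $\eta$. Call an old gate *bad* if it owns at least two probed gates. For the old OUT gate, one probed gate suffices. Gates are bad independently, with probability at most $\eta'+B\eta$ for OUT and $B^2\eta^2$ for the rest. We claim that the probed values can be sampled from the wires of the bad gates of $C$.

An unprobed refresh box outputs a fresh uniform sharing. Cutting the circuit at these boxes therefore gives pieces that are independent once the evaluation of $C$ is fixed. A good gate owns an unprobed box on every incident bundle. A probe in a refresh box sees only mask bits and at most one incoming share. There are three kinds of piece.

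1. A piece containing the core of a good gate belongs entirely to that gate and has at most one probe. If the probe is in the core, the two-wire property applies. Otherwise it sees an independent mask and at most one fresh share or one wire of the core. In each case its law does not depend on the evaluation.
2. A piece without a core, on a bundle between two good gates, has at most two probes. They depend only on masks and at most two shares of a fresh sharing. Their law again does not depend on the evaluation.
3. Every other piece involves only wires of bad gates, and can be sampled from their values.

This proves the claim.

**Iteration.** Let $\eta=1/(40B^2)$, and let $j$ be least with $2^j\ge\log_2(20|C|)$. The circuit $T^j(C)$ has size at most $B^j|C|$, which is polynomial. Probe each gate of a $j$-fold lift with probability $\eta$, and apply the claim $j$ times.

At each level, $B^2$ times the rate for ordinary gates is squared. The final rate for such a gate of $C$ is at most $2^{-2^j}\le1/(20|C|)$. The final rate for OUT is at most $\eta+2B\eta\le1/20$. So with probability at least $9/10$, the simulation consults nothing in $C$. The probes of the lifts of any two evaluations are therefore within distance $1/10$.

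**The graph.** Following Feige et al. (1996), give $H$ one vertex for each gate of $T^j(C)$ and each valid local assignment, omitting the assignment $0$ of OUT. Join two vertices if they disagree on a wire. Degrees are at most $3+3\cdot4=15$, and the gates partition $H$ into $k$ cliques.

An evaluation gives an independent set of size $k$ if its output is $1$, and of size $k-1$ otherwise. Every independent set of size $k$ gives an evaluation with output $1$. This proves the first property.

Let $y^0$ come from the lift of the evaluation whose sources are all zero. Let $y^*$ come from the lift of a satisfying evaluation if one exists, and let $y^*=y^0$ otherwise. Probing vertices at rate $\eta_0=\eta/4$ can be simulated by probing gates at rate $\eta$. This proves the second property. ∎
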